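# Necessary and Sufficient Conditions for Guaranteed Convergence of a Trust-Region Framework with a Search Step

Claude

*Autonomous unpublished manuscript*

## Abstract

A search step lets a derivative-free trust-region method skip its own step whenever a surrogate or a heuristic delivers enough decrease. Suppose that the objective is bounded below with Lipschitz gradient and that the model Hessians are bounded. Gratton and Vicente proved that the gradients then vanish along a subsequence, and along the whole sequence if the search is local, builds a fully linear model, and is tested with a linear forcing function.

We determine which search rules guarantee the stronger conclusion, among those that depend on the radius and the step length and satisfy a monotonicity and doubling condition. In dimension at least two, the guarantee holds if and only if an explicit series converges. Under one more condition on the rule, a second series characterizes guaranteed convergence of the iterates for objectives with a compact level set and a given Łojasiewicz exponent. We also show that a rule which remembers one past iterate makes the whole sequence of gradients vanish, for search steps of any length and any forcing function, without auxiliary function evaluations.

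**Keywords:** Surrogate modeling, trust-region methods, search step, lim-type convergence, Łojasiewicz inequality.

## 1 Introduction

When an objective function is expensive, one would like to follow the advice of a cheap surrogate for as long as it works. The search/poll scheme of Booker et al. [2] does this for direct search. Gratton and Vicente [8] carried the scheme over to the derivative-free trust-region method of Conn, Scheinberg, and Vicente [4] for $\min_{x\in\mathbb R^n}f(x)$. In their framework, a search point is accepted if it lowers $f$ by $\rho_0(\Delta_k)$, where $\Delta_k$ is the trust-region radius and $\rho_0$ is a forcing function. The trust-region step is then skipped.

Two theorems are proved in [8], under Assumptions 3.1–3.3 below. The first gives $\liminf\|\nabla f(x_k)\|=0$ whenever $\rho_0(\Delta)\to0$ forces $\Delta\to0$. The second, [8, Theorem 3.2], gives $\nabla f(x_k)\to0$, provided that $\rho_0$ is linear, that search steps have length $\mathcal O(\Delta_k)$, and that each of them forms a fully linear model. These requirements exclude global searches, as well as the quadratic forcing function of the experiment in [8].

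Other sufficient conditions for such lim-type results are known. In direct search one may poll completely [10]. One may instead multiply the step size by a fixed factor larger than one after every success; see Kungurtsev, Rinaldi, and Zeffiro [11] and the survey [6, Theorem 2.2]. Demirci et al. [5] recently used the same mechanism in a trust-region setting. These arguments concern steps bounded by a multiple of the step size. Lucidi and Sciandrone [14] allow moves to arbitrary better points, but their line searches are never skipped. The hybrid method of Li and Kannan [12] caps the number of switches to direct search, and the conditions of Rieussec and Bastin [15] concern radius updates in derivative-based methods. We know of no necessary and sufficient condition for a method with a search step.

Our first goal is to give one. We let the required decrease depend on both the radius and the step length, and we let a successful search enlarge the radius by a prescribed amount, possibly zero. For rules satisfying Assumption 2.1 and for $n\ge2$, Theorem 3.1 shows that $\nabla f(x_k)\to0$ is guaranteed exactly when a certain series converges. No model is needed in the search step. The criterion contains [8, Theorem 3.2], and it admits much longer steps, or much weaker expansions, than the fixed-factor argument. When it fails, some run with exact model gradients on a coercive $C^\infty$ function has a nonstationary limit point. This happens for the unrestricted search step of [8] whenever $\rho_0(\Delta)\to0$ as $\Delta\to0$. Theorem 3.2 repairs that case: if the test remembers one past iterate, all three requirements of [8, Theorem 3.2] can be dropped.

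Our second goal is convergence of the iterates themselves. The Łojasiewicz inequality was used for this purpose by Absil, Mahony, and Andrews [1] for descent methods, and by Khanh, Mordukhovich, and Tran [9] for finite-difference methods. Search steps need not satisfy the descent conditions used there. For $n\geq2$, compact level sets, and rules satisfying one further condition, Theorem 4.1 gives an exact criterion for each Łojasiewicz exponent. It also shows that, on such functions, a search step tested with a linear forcing function can succeed only finitely often.

Section 2 states the framework. Sections 3 and 4 treat the gradients and the iterates, respectively. Section 5 applies the results to the Gauss-Newton search step of [8], and Section 6 discusses their scope.

## 2 Surrogate management framework

### 2.1 A general rule for the search step

Fix $\Delta_{max}>0$ and $0<\gamma<1<\gamma_{inc}$. A search rule is a pair of functions $(\rho,\tau)$. A point $x$ may be accepted if

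$$f(x)\le f(x_k)-\rho(\Delta_k,\|x-x_k\|),\tag{1}$$

and the radius is then multiplied by at least $1+\tau(\Delta_k)$, up to the cap $\Delta_{max}$.

**Assumption 2.1** *The function $\rho:(0,\Delta_{max}]\times[0,\infty)\to(0,+\infty]$ is nondecreasing in its second argument, and $\tau$ maps $(0,\Delta_{max}]$ into $[0,\gamma_{inc}-1]$. There is $K\ge2$ such that, for all $d\geq0$ and $1/2\le t'/t\le2$,*

$$\rho(t',d/K)\le K\rho(t,d),\qquad \tau(t')\le K\tau(t).\tag{2}$$

By chaining (2) and enlarging $K$, we may assume that (2) holds whenever $t$ and $t'$ differ by a factor of at most $\gamma_{inc}^2/\gamma$.

The main example combines a forcing function $\rho_0$ with a maximal step length $\sigma$:

$$\rho(t,d)=\begin{cases}\rho_0(t)&\text{if }d\le\sigma(t),\\+\infty&\text{otherwise.}\end{cases}\tag{3}$$

Here (2) holds if $\rho_0$, $\sigma$, and $\tau$ change by at most a constant factor when $t$ changes by a factor of at most two. Both theorems of [8] have $\tau\equiv0$. The first has $\sigma\equiv+\infty$, and the second has $\rho_0$ and $\sigma$ linear.

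### 2.2 The derivative-free trust-region method

The trust-region (TR) step is that of [4, 8]. It uses models $m_k(x_k+s)=f(x_k)+g_k^\top s+\frac12s^\top H_ks$, and the notion of fully linear model recalled in Definition 3.1. We write $\delta_k$ for the radius after the criticality step. When that step is not executed, $\delta_k=\Delta_k$.

**Algorithm 2.1 Trust-region method with a search rule**

**Initialization:** Choose $x_0$, $\Delta_0\in(0,\Delta_{max}]$, and constants $0\le\eta_0\le\eta_1<1$ with $\eta_1>0$, $\epsilon_c>0$, $\mu>\beta>0$, and $\kappa_{fcd}\in(0,1]$. Repeat the following for $k=0,1,\dots$

**Search Step:** Evaluate $f$ at finitely many points, possibly none. Either go to TR Step 1, or accept as $x_{k+1}$ a point satisfying (1). In the latter case, end the iteration with a radius such that

$$\min\{(1+\tau(\Delta_k))\Delta_k,\Delta_{max}\}\le\Delta_{k+1}\le\min\{\gamma_{inc}\Delta_k,\Delta_{max}\}.$$

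**TR Step 1 (criticality step):** If $\|g_k\|\le\epsilon_c$, compute $\delta_k\in(0,\Delta_k]$ and a new model $m_k$, certified fully linear on $B(x_k;\delta_k)$. They must satisfy $\delta_k\le\mu\|g_k\|$, and also $\delta_k\ge\beta\|g_k\|$ if $\delta_k<\Delta_k$.

**TR Step 2 (step calculation):** Find $s_k$ with $\|s_k\|\le\delta_k$ and

$$m_k(x_k)-m_k(x_k+s_k)\ge\frac{\kappa_{fcd}}2\|g_k\|\min\left\{\frac{\|g_k\|}{\|H_k\|},\delta_k\right\}.\tag{4}$$

Let $r_k$ be the ratio of $f(x_k)-f(x_k+s_k)$ to the left-hand side of (4).

**TR Step 3 (updates):**

- If $r_k\ge\eta_1$, the iteration is *successful*. Set $x_{k+1}=x_k+s_k$ and choose $\Delta_{k+1}\in[\delta_k,\min\{\gamma_{inc}\delta_k,\Delta_{max}\}]$.
- If $r_k<\eta_1$ and $m_k$ is certified fully linear on $B(x_k;\delta_k)$, set $\Delta_{k+1}=\gamma\delta_k$. Set $x_{k+1}=x_k+s_k$ if $r_k\ge\eta_0$ (*acceptable* iteration), and $x_{k+1}=x_k$ if not (*unsuccessful* iteration).
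- Otherwise the iteration is *model-improving*. Keep the iterate and the radius, and improve the model.

A *run* is any infinite sequence of iterations consistent with these instructions. As in [8], model improvement is a finite process, so a run contains no infinite string of consecutive model-improving iterations. The constants of the algorithm are arbitrary but fixed throughout.

Let $\mathcal S_{search}$ and $\mathcal S_{tr}$ index the accepted search steps and the successful TR steps, and let $\mathcal S$ be their union. Let $\mathcal R$ index the *reducing* iterations, namely those that are acceptable, are unsuccessful, or have $\delta_k<\Delta_k$. Then

$$\Delta_{k+1}\ge\gamma\delta_k\ \text{ for all }k,\qquad \Delta_{k+1}\ge\Delta_k=\delta_k\ \text{ for }k\notin\mathcal R.\tag{5}$$

## 3 Convergence to first-order stationarity

We work under the hypotheses of [8]. Let $L(x_0)=\{x:f(x)\le f(x_0)\}$. The constants introduced next may depend on $f$ and on the run, but not on $k$.

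**Assumption 3.1** *On an open set containing every ball $B(x;\Delta_{max})$ with $x\in L(x_0)$, the function $f$ is differentiable and $\nabla f$ is Lipschitz continuous with constant $\nu$.*

**Definition 3.1** *Given constants $\kappa_{ef},\kappa_{eg}>0$, a model $m$ is fully linear on $B(x;\delta)$ if $|f-m|\le\kappa_{ef}\delta^2$ and $\|\nabla f-\nabla m\|\le\kappa_{eg}\delta$ throughout that ball.*

**Assumption 3.2** *The infimum of $f$ over $L(x_0)$ is finite.*

**Assumption 3.3** *For some $\kappa_{bhm}>0$, every TR step has $\|H_k\|\le\kappa_{bhm}$.*

The values $f(x_k)$ are nonincreasing and tend to a limit $f_\infty$. We put $e_k=f(x_k)-f_\infty$. The first two lemmas collect standard facts from [4, 8] in the form that we need.

**Lemma 3.1** *Under Assumptions 3.1–3.3, there are $C_1,C_2>0$ such that*

$$\|\nabla f(x_k)\|\le C_1\delta_k\quad\text{for }k\in\mathcal R,\tag{6}$$

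$$e_k-e_{k+1}\ge C_2\,\delta_k\max\{\delta_k,\min\{1,\|\nabla f(x_k)\|\}\}\quad\text{for }k\in\mathcal S_{tr}.\tag{7}$$

**Proof.** For $k\in\mathcal R$ the model is fully linear, so $\|\nabla f(x_k)\|\le\|g_k\|+\kappa_{eg}\delta_k$. If $\delta_k<\Delta_k$, then $\|g_k\|\le\delta_k/\beta$. Otherwise $r_k<\eta_1$, and therefore

$$(1-\eta_1)[m_k(x_k)-m_k(x_k+s_k)]\le f(x_k+s_k)-m_k(x_k+s_k)\le\kappa_{ef}\delta_k^2.$$

By (4), this gives $\|g_k\|\le\max\{\kappa_{bhm},2\kappa_{ef}/((1-\eta_1)\kappa_{fcd})\}\,\delta_k$. Thus (6) holds.

Let $k\in\mathcal S_{tr}$. If the criticality step was not executed, then $\|g_k\|>\epsilon_c\ge\epsilon_c\delta_k/\Delta_{max}$. If it was, then $\delta_k\le\mu\|g_k\|$ and $\|\nabla f(x_k)\|\le(1+\kappa_{eg}\mu)\|g_k\|$. In both cases $\|g_k\|\ge c\max\{\delta_k,\min\{1,\|\nabla f(x_k)\|\}\}$ for a constant $c>0$. Now (4) gives (7) with $C_2=\frac12\eta_1\kappa_{fcd}\,c\min\{c/\kappa_{bhm},1\}$. ■

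**Lemma 3.2** *Under Assumptions 2.1 and 3.1–3.3, one has $\Delta_k\to0$, the set $\mathcal R$ is infinite, and $\nabla f(x_k)\to0$ along $\mathcal R$.*

**Proof.** By (2), $\inf_{t\ge a}\rho(t,0)>0$ for every $a>0$. Since $e_k\to0$, (1) and (7) show that $\delta_k\to0$ along $\mathcal S$ if this set is infinite. The radius grows only on $\mathcal S$, where $\Delta_{k+1}\le\gamma_{inc}\delta_k$, so $\Delta_k\to0$. If $\mathcal S$ is finite, infinitely many iterations are acceptable or unsuccessful, and again $\Delta_k\to0$. The other claims follow from (5) and (6). ■

It remains to decide how far the iterates can travel between two reducing iterations. We sort the radii into the ranges

$$I_i=[t_{i+1},t_i),\qquad t_i=\gamma_{inc}^{-i}\Delta_{max},\qquad i=0,1,\dots$$

For $C>0$, define

$$E_C(t)=\sup_{0\le d\le1}\max\{d-C\rho(t,d),0\}.$$

This measures the part of a search step that is not paid for by decrease, when one unit of decrease buys $C$ units of length. From $d-K^2C\rho(t,d)\le K[d/K-C\rho(t_i,d/K)]$ we obtain

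$$E_{K^2C}(t)\le KE_C(t_i)\quad\text{for }t_{i+1}\le t\le t_i.\tag{8}$$

About $1/\tau(t_i)$ search steps can be taken before the radius leaves $I_i$. This suggests the condition

$$\sum_{i=0}^\infty\frac{E_C(t_i)}{\tau(t_i)}<\infty\quad\text{for some }C>0,\tag{G}$$

where $0/0=0$ and $a/0=+\infty$ for $a>0$.

To prove that (G) is necessary, we will steer the iterates along curves. At a point with $0<\|\nabla f(x_k)\|\le\epsilon_c$, call *Taylor step* the TR step with

$$g_k=\nabla f(x_k),\quad H_k=0,\quad \delta_k=\min\{\Delta_k,\mu\|g_k\|\},\quad s_k=-\delta_kg_k/\|g_k\|.$$

It complies with TR Steps 1 and 2, with $\kappa_{eg}=\nu$ and $\kappa_{ef}=\nu/2$. It has $r_k\ge1-\mu\nu/2$, so it is successful if $\mu\nu\le2(1-\eta_1)$.

**Lemma 3.3** *Let Assumption 2.1 hold and let (G) fail. For any $T,\lambda,R>0$ there is $\bar t\in(0,R/2]$ with the following property.*

*Let $f:\mathbb R^2\to\mathbb R$ have a $\nu$-Lipschitz gradient with $\mu\nu\le2(1-\eta_1)$. Let $P:[0,T]\to\mathbb R^2$ be a piecewise $C^1$ curve, parametrized by arc length, such that*

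$$\nabla f(P(\ell)+w)^\top P'(\ell)\le-\lambda,\qquad\|\nabla f(P(\ell)+w)\|\le\epsilon_c\tag{9}$$

*for all $\ell$ and all $\|w\|\le R$, with one-sided derivatives at corners. Suppose that $\Delta_k\le\bar t$ and $\|x_k-P(\ell_0)\|\le R/2$. Then the algorithm can continue by finitely many search steps and Taylor steps through points $P(\ell)+w$ with $\|w\|\le R$, where $\ell$ starts at $\ell_0$, increases by at most $1/2$ per iteration, and ends in $[T-1/2,T]$.*

**Proof.** Let $C=K^2/\lambda$. Every tail of the series in (G) diverges for this $C$. Otherwise, increasing $C$ would make the finitely many remaining terms zero without increasing the tail, and (G) would hold. Choose $i_0\ge1$, and then $i_1\ge i_0$, such that

$$t_{i_0}\le\mu\lambda,\qquad\sum_{i\ge i_0}t_i\le\frac R2,\qquad\frac{\log\gamma_{inc}}{4K^2}\sum_{i=i_0}^{i_1}\frac{E_C(t_i)}{\tau(t_i)}>T.\tag{10}$$

Set $\bar t=t_{i_1+2}$. Whenever $E_C(t_i)>0$, pick $d_i\in(0,1]$ with $d_i-C\rho(t_i,d_i)\ge E_C(t_i)/2$.

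Let the current point be $P(\ell)+w$ and the current radius be $\Delta\in I_i$. As long as $\ell<T-1/2$ and $i\ge i_0$, proceed as follows.

- If $E_C(t_i)>0$, make a search step to $P(\ell+d_i/K)+w$, with new radius $(1+\tau(\Delta))\Delta$. Its length is at most $d_i/K\le1/2$. It satisfies (1), since by (9) the decrease is at least $\lambda d_i/K=Kd_i/C\ge K\rho(t_i,d_i)\ge\rho(\Delta,d_i/K)$.
- If $E_C(t_i)=0$, make a Taylor step and add it to $w$. The gradient has norm at least $\lambda\geq\Delta/\mu$, so the step has length $\Delta$. It is successful, and we take $t_i\le\gamma_{inc}\Delta$ as the new radius.

The radius never decreases and skips no range. Each range hosts at most one Taylor step, so $\|w\|\le R$ by (10). The process stops, because it involves finitely many ranges and each search step in $I_i$ advances $\ell$ by the fixed amount $d_i/K$.

Suppose that it stops with $\Delta\ge t_{i_0}$. Consider $i\in[i_0,i_1]$ with $E_C(t_i)>0$. The radius entered $I_i$ at a value of at most $(1+K\tau(t_i))t_{i+1}$, and it left after $N_i\ge1$ search steps. Hence

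$$\gamma_{inc}\le(1+K\tau(t_i))^{N_i+1}\le\exp(2KN_i\tau(t_i)).$$

It follows that $\tau(t_i)>0$, and that these steps advanced $\ell$ by

$$\frac{N_id_i}{K}\ge\frac{\log\gamma_{inc}}{4K^2}\,\frac{E_C(t_i)}{\tau(t_i)}.$$

By (10), the total advance exceeds $T$, which is impossible. So the process stops with $\ell\ge T-1/2$. ■

We can now state the main result. Part (i) refines the classical comparison of path length with decrease (see [3, Section 6.4]) and the expansion argument of [6, 11]. Part (ii) is in the tradition of Yuan's example [16], but that example exploits simple decrease in the TR step, whereas all our TR steps are successful.

**Theorem 3.1** *Let Assumption 2.1 hold.*

*(i) If (G) holds, then every run satisfying Assumptions 3.1–3.3 has*

$$\lim_{k\to+\infty}\nabla f(x_k)=0.$$

*(ii) If (G) fails, then for every $n\ge2$ there are a coercive $f\in C^\infty(\mathbb R^n)$ with Lipschitz gradient and a run that has a nonstationary limit point. All TR steps of this run are Taylor steps, and Assumptions 3.1–3.3 hold.*

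**Proof of (i).** Fix $\epsilon\in(0,1]$. By Lemma 3.2, we may take $k$ so large that every $j\ge k$ has $\Delta_j<t_1$, and has $\|\nabla f(x_j)\|<\epsilon$ if $j\in\mathcal R$. Let $i(k)$ be the smallest $i$ such that $I_i$ contains some $\Delta_j$ with $j\ge k$. Then $i(k)\to\infty$.

Let $k'\ge k$ be the first index with $\|\nabla f(x_{k'})\|<\epsilon$. No $j\in[k,k')$ is reducing, so the radius is nondecreasing from $k$ to $k'$. Model-improving iterations do not move the iterate. If $j\in[k,k')\cap\mathcal S_{tr}$, then (7) gives

$$\|x_{j+1}-x_j\|\le\frac{e_j-e_{j+1}}{C_2\epsilon}.$$

If $j\in[k,k')\cap\mathcal S_{search}$ and $\Delta_j\in I_i$, then (1) and (8) give

$$\min\{1,\|x_{j+1}-x_j\|\}\le K^2C(e_j-e_{j+1})+KE_C(t_i).$$

Let $N_i$ be the number of these search steps. Each raises the radius by at least $\tau(t_i)t_{i+1}/K$ and leaves it below $\gamma_{inc}^2t_{i+1}$. Thus $N_i\tau(t_i)\le K\gamma_{inc}^2$. If $\tau(t_i)=0$, then $E_C(t_i)=0$ by (G). Summing over $j$, and using the subadditivity of $\min\{1,\cdot\}$, we obtain

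$$\min\{1,\|x_k-x_{k'}\|\}\le\Big(K^2C+\frac1{C_2\epsilon}\Big)e_k+K^2\gamma_{inc}^2\sum_{i\ge i(k)}\frac{E_C(t_i)}{\tau(t_i)}.$$

The right-hand side tends to zero. Since $\|\nabla f(x_k)\|\le\epsilon+\nu\|x_k-x_{k'}\|$, we have $\limsup\|\nabla f(x_k)\|\le\epsilon$, and $\epsilon$ was arbitrary. ■

**Proof of (ii).** The run alternates between narrow bands, where the gradient is tiny and the radius collapses, and excursions to a region where the gradient is large. We work in the plane, with coordinates $(u,v)$. For $n>2$, add the squares of the other coordinates to $f$ and keep those coordinates at zero.

*The curves.* Let $\psi(v)=\exp(-1/v)$ for $v>0$, so that $\psi(v)\le\min\{1,v\}$. Let $A$ be a nondecreasing $C^\infty$ function with $A=0$ on $(-\infty,1]$ and $A=1$ on $[2,\infty)$. Starting from $a_1=1/10$, define

$$M_j=\frac1{\psi(a_j\exp(-5))},\qquad b_j=\frac{a_j}2\exp(-M_j-4),\qquad a_{j+1}=\frac{b_j}{20}.$$

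The curve $P_j$, of length $T_j$, first follows the arc

$$v=a_j\exp(-M_jA(u)-u-1),\qquad-1\le u\le3,\tag{11}$$

to the corner $(3,2b_j)$. It then follows the segment to $(0,b_j)$. It lies in the strip $b_j\le v\le a_j$.

*The function.* Let $\chi:\mathbb R\to[0,1]$ be $C^\infty$, zero outside $(2,6)$, and equal to one on $[3,5]$. For numbers $\varepsilon_j\in(0,1]$ to be chosen later, let $h=0$ on $(-\infty,0]$ and

$$h'(v)=\psi(v)\Big[1-\sum_{j\geq1}(1-\varepsilon_j)\chi(v/a_j)\Big],\qquad v>0,$$

with $h$ continuous. The bands $[2a_j,6a_j]$ are disjoint. Hence $0<h'\le\psi$ for $v>0$, with $h'=\varepsilon_j\psi$ on $[3a_j,5a_j]$ and $h'=\psi$ on $[b_j/2,2a_j]$. The derivative of order $p$ of the bracket is $\mathcal O(v^{-p})$, uniformly in the $\varepsilon_j$. Since $\psi$ vanishes to infinite order at zero, $h$ is $C^\infty$, and each of its derivatives is bounded on compact sets independently of the $\varepsilon_j$.

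Let $Q=[-2,4]\times[0,1]$, and let $\phi$ be a compactly supported $C^\infty$ function equal to one near $Q$. Set

$$f(u,v)=\omega\big[\phi\cdot(h(v)+A(u)v)+(1-\phi)(u^2+v^2)\big].$$

This function is smooth and coercive, with bounded Hessian. Fix $\omega\in(0,1]$ so small that, for every choice of the $\varepsilon_j$,

$$\mu\omega\le1/10,\qquad\mu\nu\le2(1-\eta_1),\qquad\|\nabla f\|\le\epsilon_c\ \text{ on }Q.$$

*Descent along the curves.* On the part of $Q$ where $b_j/2\le v\le2a_j$,

$$\nabla f(u,v)=\omega\big(A'(u)v,\ \psi(v)+A(u)\big),\tag{12}$$

which involves none of $\varepsilon_1,\varepsilon_2,\dots$ On the arc (11) we have $M_j(\psi(v)+A(u))\ge1$. Indeed, either $M_jA(u)\ge1$ or $v\ge a_j\exp(-5)$. The derivative of $f$ along the arc with respect to $u$ is therefore

$$\omega v\big[A'(u)\big(1-M_j(\psi(v)+A(u))\big)-\psi(v)-A(u)\big]\le-\omega v\psi(v)<0.$$

On the segment both coordinates decrease, and (12) again gives a negative derivative. By compactness, (9) holds for $P_j$ with some $\lambda_j>0$ and $0<R_j\le b_j/2<1/4$, both independent of $\varepsilon_1,\varepsilon_2,\dots$ Let $\bar t_j$ be given by Lemma 3.3 for $(T_j,\lambda_j,R_j)$. We now fix $\varepsilon_j=\min\{1,\bar t_j/\mu\}$.

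*The run.* Round $j$ starts, with any radius, at a point satisfying

$$-1/4\le u\le3/4,\qquad10a_j\le v\le1.\tag{13}$$

Round 1 starts at $x_0=(0,1)$.

First make Taylor steps with $\Delta_{k+1}=\delta_k$. The gradient is $(0,\omega h'(v))$, so each step keeps $u$ fixed and lowers $v$ by $\delta_k\le\mu\omega v\le v/10$. These steps stay bounded away from zero while $v\ge b_j$. Hence some iterate has $v\in[3a_j,5a_j]$, and there $\delta_k\le\mu\varepsilon_j\le\bar t_j$. From then on the radius is at most $\bar t_j\le R_j/2$. A later iterate therefore lies within $R_j/2$ of the point of (11) with abscissa $u$.

From that iterate, continue as in Lemma 3.3. Some iterate comes within $1/2+R_j<3/4$ of the corner. It lies in $Q$ and has $u>2$, so its gradient has norm at least $\omega$. The last iterate is within $R_j$ of a point of the segment with abscissa in $[0,1/2]$. Since $b_j-R_j\ge10a_{j+1}$, it satisfies (13) for round $j+1$.

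Thus infinitely many iterates lie in the compact set $\{x\in Q:\|\nabla f(x)\|\ge\omega\}$, and they have a nonstationary limit point. ■

The criterion is easy to evaluate.

**Corollary 3.1** *Let Assumption 2.1 hold.*

*(a) If $\tau\equiv0$, then (G) holds if and only if there is $c>0$ with $\rho(t,d)\ge cd$ for all $t$ and all $d\le1$.*

*(b) For the rule (3) with $\rho_0$, $\sigma$, $\tau$ positive multiples of $t^p$, $t^q$, $t^a$, where $p>0$ and $q,a\ge0$, (G) holds if and only if $p\le q$ or $a<q$.*

*(c) For the rule (3) with $\tau$ a positive constant, (G) holds whenever $\sum_i\sigma(t_i)<\infty$.*

*(d) For the rule (3) with $\sigma\equiv+\infty$ and $\lim_{t\to0}\rho_0(t)=0$, (G) fails for every $\tau$.*

**Proof.** In (a), (G) says that $E_C(t_i)=0$ for all $i$, and (8) extends this to all $t$ with the constant $K^2C$. For the rule (3), one has $E_C(t)=\max\{\min\{1,\sigma(t)\}-C\rho_0(t),0\}$, which gives (c) and (d). In (b), $E_C$ vanishes for large $C$ if $p\le q$. If $p>q$, it is of exact order $t^q$ as $t\to0$, for every $C$. ■

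Part (a) recovers [8, Theorem 3.2] without the model in the search step. It also shows that, with the step bound and radius update of that theorem, the forcing function must be at least linear. By (b), the slight expansion $\Delta_{k+1}=\Delta_k+c\Delta_k^{1+a}$ permits every power $p$ for steps of length $\mathcal O(\Delta_k)$ when $a<1$, and no power $p>1$ when $a=1$. By (c), expansion by a fixed factor permits steps as long as $1/\log^2(2\Delta_{max}/\Delta_k)$.

Part (d) rules out unrestricted searches tested against the radius alone, but a little memory removes the obstacle. Let $z_k=x_j$, where $j$ is the last index in $\mathcal R$ before $k$, and let $z_k=x_0$ if there is none. Replace (1) by

$$f(x)\le f(x_k)-\rho_0(D_k),\qquad D_k=\max\{\Delta_k,\|x_k-z_k\|\}.\tag{14}$$

This threshold does not depend on the trial point, and computing it costs no evaluations of $f$. It coincides with the threshold of [8] whenever $\|x_k-z_k\|\le\Delta_k$, in particular after every unsuccessful iteration.

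**Theorem 3.2** *Let Assumptions 3.1–3.3 hold, and let $\rho_0:(0,\infty)\to(0,\infty)$ satisfy $\inf_{t\ge a}\rho_0(t)>0$ for all $a>0$. If Algorithm 2.1 is run with the test (14) and $\tau\equiv0$, then*

$$\lim_{k\to+\infty}\nabla f(x_k)=0.$$

*If moreover $\rho_0(t)\ge ct^2$ for some $c>0$, then $\|\nabla f(x_k)\|=\mathcal O(\Delta_k+\sqrt{e_k})$ along the whole sequence.*

**Proof.** The test forces $D_k\to0$, and hence $\Delta_k\to0$, along $\mathcal S_{search}$ if this set is infinite. The proof of Lemma 3.2 therefore applies. Let $U_k$ be the supremum of all $\Delta_j$ with $j\ge k$ and of all $D_j$ with $j\ge k$, $j\in\mathcal S_{search}$. Then $U_k\to0$.

For $j>\min\mathcal R$, (5) and (6) give $\|\nabla f(z_j)\|\le C_1\Delta_j/\gamma$, and so $\|\nabla f(x_j)\|\le(C_1/\gamma+\nu)D_j$. Fix $k>\min\mathcal R$ and set

$$\epsilon=(C_1/\gamma+\nu)U_k+\sqrt{e_k}.$$

Every $j\ge k$ in $\mathcal R\cup\mathcal S_{search}$ then has $\|\nabla f(x_j)\|\le\epsilon$.

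Let $k'\ge k$ be the first index with $\|\nabla f(x_{k'})\|\le\epsilon$. Between $k$ and $k'$, only successful TR steps move the iterate. By (7),

$$\|x_k-x_{k'}\|\le\frac{e_k}{C_2\min\{1,\epsilon\}}\le\frac{e_k+\sqrt{e_k}}{C_2}.$$

Consequently,

$$\|\nabla f(x_k)\|\le(C_1/\gamma+\nu)U_k+\sqrt{e_k}+\frac\nu{C_2}(e_k+\sqrt{e_k})\to0.$$

If $\rho_0(t)\ge ct^2$, then for $j\geq k$ we have $D_j^2\le e_k/c$ on $\mathcal S_{search}$ and $\delta_j^2\le e_k/C_2$ on $\mathcal S_{tr}$. The radius grows only on $\mathcal S$, so $U_k\le\Delta_k+\gamma_{inc}\sqrt{e_k/\min\{c,C_2\}}$. This proves the last claim. ■

## 4 Convergence of the iterates

We return to the test (1) and ask when $\{x_k\}$ has a limit. Fix $\theta\in[1/2,1)$.

**Assumption 4.1** *The set $L(x_0)$ is compact. Each $x_*\in L(x_0)$ has a neighborhood on which $|f(x)-f(x_*)|^\theta\le\kappa\|\nabla f(x)\|$ for some $\kappa>0$.*

Łojasiewicz [13] proved that a real-analytic function satisfies such an inequality near each point, with some exponent in $[1/2,1)$. By a finite covering, an analytic $f$ with compact $L(x_0)$ satisfies Assumption 4.1 for some $\theta$.

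In this section we also require that a step of a small fraction of the radius be not much harder to accept than a shorter one. After enlarging $K$ if necessary, the requirement is

$$\rho(t,t/K)\le K\rho(t,0)\quad\text{for all }t.\tag{15}$$

It holds for the rule (3) whenever $\sigma(t)/t$ is bounded away from zero.

The next lemma combines the Łojasiewicz inequality with the lower bound on the radius familiar from complexity analysis (see, e.g., [7]).

**Lemma 4.1** *Under Assumptions 2.1, 3.1, 3.3, and 4.1, there are $C_3>0$ and $k_1$ such that $e_k\le C_3\delta_k^{1/\theta}$ for all $k\ge k_1$.*

**Proof.** The limit points of the run form a compact set on which $f=f_\infty$. Cover it by finitely many of the neighborhoods in Assumption 4.1. This yields $\kappa>0$ and $k_1\in\mathcal R$ such that $e_k^\theta\le\kappa\|\nabla f(x_k)\|$ for $k\ge k_1$. For such $k$, let $j\le k$ be the last index in $\mathcal R$. By (5) and (6),

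$$e_k^\theta\le e_j^\theta\le\kappa C_1\delta_j\le\kappa C_1\delta_k/\gamma.\qquad■$$

At radius $t$, only a decrease of order $t^{1/\theta}$ therefore remains. The distance that search steps can cover on this budget is measured by

$$\Lambda_C(t)=\sup_{0\le d\le1}\ d\left\lfloor\frac{Ct^{1/\theta}}{\rho(t,d)}\right\rfloor,$$

which is finite because $\rho(t,d)\ge\rho(t,0)>0$. The relevant condition does not involve $\tau$:

$$\sum_{i=0}^\infty\Lambda_C(t_i)<\infty\quad\text{for every }C>0.\tag{I}$$

Part (ii) of the next theorem uses spiraling iterates, as do the classical smooth counterexamples discussed in [1]. Here the spiral is produced by the search step, on a convex function.

**Theorem 4.1** *Let Assumption 2.1 and (15) hold.*

*(i) If (I) holds, then every run satisfying Assumptions 3.1, 3.3, and 4.1 has $\sum_k\|x_{k+1}-x_k\|<\infty$ and converges to a stationary point.*

*(ii) If (I) fails and $n\ge2$, then there is a run satisfying these assumptions, on the convex function $f(x)=\max\{\|x\|-1,0\}^{1/(1-\theta)}$, whose iterates do not converge.*

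**Proof of (i).** Increase $k_1$ so that $\Delta_k<\Delta_{max}$ for $k\ge k_1$. Let $\mathcal S_i=\{k\in\mathcal S:k\ge k_1,\ \delta_k\in I_i\}$. Lemma 4.1, applied to the first index of $\mathcal S_i$ if there is one, gives

$$\sum_{k\in\mathcal S_i}(e_k-e_{k+1})\le C_3t_i^{1/\theta}.\tag{16}$$

By (7), the sum of the $\delta_k$ over $\mathcal S_i\cap\mathcal S_{tr}$ is at most $\gamma_{inc}C_3t_i^{1/\theta-1}/C_2$. This is summable in $i$.

For $k\in\mathcal S_i\cap\mathcal S_{search}$, put

$$p_k=\min\{1,\max\{\|x_{k+1}-x_k\|,\Delta_k/K\}\},\qquad w_k=\rho(t_i,p_k/K).$$

By (2), (1), and (15), $w_k\le K\rho(\Delta_k,p_k)\le K^2(e_k-e_{k+1})$. Let $C=K^2C_3$ and $W=Ct_i^{1/\theta}$. By (16), these $w_k$ sum to at most $W$. In particular $W/w_k\geq1$, so

$$\Lambda_C(t_i)\ge\frac{p_k}K\left\lfloor\frac W{w_k}\right\rfloor\ge\frac{p_kW}{2Kw_k}.$$

Hence the $p_k$ with $k\in\mathcal S_i\cap\mathcal S_{search}$ sum to at most $2K\Lambda_C(t_i)$. By (I), the sum of all the $p_k$ is finite, and so only finitely many equal one. It follows that both $\|x_{k+1}-x_k\|$ and $\Delta_k$ are summable over $\mathcal S_{search}$.

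It remains to treat the set $\mathcal A$ of acceptable iterations. The increment $\Delta_{k+1}-\Delta_k$ is at most $(\gamma_{inc}-1)\delta_k$ on $\mathcal S$, at most $-(1-\gamma)\delta_k$ on $\mathcal A$, and nonpositive elsewhere. Summing the increments gives

$$(1-\gamma)\sum_{k\in\mathcal A}\delta_k\le\Delta_0+(\gamma_{inc}-1)\sum_{k\in\mathcal S}\delta_k<\infty.$$

The run thus has finite length. Its limit is stationary by Lemma 3.2. ■

**Proof of (ii).** Put $\alpha=1/(1-\theta)\ge2$ and $y_k=\|x_k\|-1$. The gradient of $f$ is Lipschitz on bounded sets and $\|\nabla f\|=\alpha f^\theta$, so Assumptions 3.1 and 4.1 hold.

Take $C$ for which the series in (I) diverges. Let $\xi=\gamma_{inc}^{-1/(\alpha-1)}$, and choose $\omega>0$ so small that

$$\omega\le\mu,\qquad\omega<\frac{1-\xi}2,\qquad(1-\omega)^{\alpha-1}\ge\eta_1,\qquad KC\omega^{1/\theta}\le\frac{1-\xi}{\gamma_{inc}}.$$

Define $Y_i>0$ by $\omega Y_i^{\alpha-1}=t_i$. Then $Y_{i+1}=\xi Y_i$ and $t_i^{1/\theta}=\omega^{1/\theta}Y_i^\alpha$. Take $i_0\ge1$ so large that $Y_{i_0}\le1$, $\alpha Y_{i_0}^{\alpha-1}\le\epsilon_c$, and $\gamma_{inc}t_{i_0}\le\mu\epsilon_c$. Start with $y_0=Y_{i_0}$ and $\Delta_0=t_{i_0}$. The iterates will stay in one coordinate plane, with $y_k$ positive and nonincreasing.

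*Control of the radius.* Whenever $\Delta_k>\omega y_k^{\alpha-1}$, make a TR step with

$$\delta_k=\Delta_k,\qquad H_k=0,\qquad g_k=-\frac{\Delta_k}\mu\frac{x_k}{\|x_k\|},\qquad s_k=\Delta_k\frac{x_k}{\|x_k\|}.$$

Since $\|g_k-\nabla f(x_k)\|\le(1/\mu+\alpha/\omega)\Delta_k$, this model is fully linear with constants independent of $k$. It is a valid output of the criticality step, and (4) holds. The trial point increases $f$, so the iteration is unsuccessful and $\Delta_{k+1}=\gamma\Delta_k$.

Whenever $\Delta_k\le\omega y_k^{\alpha-1}$, make a *move*. A move is either a Taylor step that keeps the radius, or a search step with new radius $(1+\tau(\Delta_k))\Delta_k$. Such a Taylor step has $\delta_k=\Delta_k$ and $y_{k+1}=y_k-\Delta_k\ge(1-\omega)y_k$. It is successful, since $r_k\ge(1-\omega)^{\alpha-1}$. By induction,

$$\gamma\omega y_k^{\alpha-1}\le\Delta_k\le\gamma_{inc}\Delta_0\quad\text{for all }k.$$

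In particular, all model gradients have norm at most $\epsilon_c$, so every TR step does execute the criticality step.

*The moves.* Stage $i\ge i_0$ consists of the moves made while $Y_{i+1}<y_k\le Y_i$. At these moves, $\gamma t_{i+1}\le\Delta_k\le t_i$. Every stage will end with a Taylor step, so stage $i$ begins with $y_k\ge(1-\omega)Y_i$.

Choose $d_i\in[0,1]$ such that $N_i=\lfloor Ct_i^{1/\theta}/\rho(t_i,d_i)\rfloor$ satisfies $N_id_i\ge\Lambda_C(t_i)/2$. Call the stage *active* if $N_id_i\ge KY_i$. The first $N_i$ moves of an active stage are search steps. Each lowers $y$ by $(1-\xi)Y_i/(2N_i)$ and increases the polar angle by $d_i/(4K)$. They keep $y>Y_{i+1}$, because $\omega<(1-\xi)/2$.

Since $\|x_k\|\le2$, each such step has length at most $Y_i/(2N_i)+d_i/(2K)\le d_i/K$. It lowers $f$ by at least

$$\alpha Y_{i+1}^{\alpha-1}\frac{(1-\xi)Y_i}{2N_i}\ge\frac{(1-\xi)Y_i^\alpha}{\gamma_{inc}N_i}\ge\frac{KCt_i^{1/\theta}}{N_i}\ge K\rho(t_i,d_i)\ge\rho(\Delta_k,d_i/K),$$

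so it satisfies (1). All other moves are Taylor steps. Each lowers $y$ by at least $\gamma t_{i+1}$, so every stage is finite.

The series $\sum_iN_id_i$ diverges, and the inactive stages contribute at most $K\sum_iY_i<\infty$ to it. The polar angle therefore increases to infinity, by increments of at most $1/8$, while $\|x_k\|\to1$. The iterates do not converge. ■

**Corollary 4.1** *Consider the rule (3), with $\rho_0$ and $\sigma$ positive multiples of $t^p$ and $t^q$, where $p>0$ and $0\le q\le1$. Count $\sigma\equiv+\infty$ as $q=0$. Then (I) holds if and only if*

$$p<q+1/\theta.$$

*If $p<1/\theta$, then $\mathcal S_{search}$ is finite in every run satisfying the assumptions of Lemma 4.1.*

**Proof.** If $p<1/\theta$, then $\Lambda_C(t)=0$ for small $t$. Moreover, Lemma 4.1 gives $\rho_0(\Delta_k)\le C_3\Delta_k^{1/\theta}$ for large $k\in\mathcal S_{search}$, which is impossible once $\Delta_k$ is small. If $p\ge1/\theta$, then $\Lambda_C(t)$ is of exact order $t^{q+1/\theta-p}$ as $t\to0$, for all large $C$, and it is nondecreasing in $C$. ■

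Take $p=1$, as in [8, Theorem 3.2]. On an analytic function with a compact level set, the iterates then converge even with an unrestricted search, but the search eventually stops succeeding.

## 5 An example

For least-squares problems with $f=\|F\|^2$, Gratton and Vicente [8, Section 4] try a Gauss-Newton search step of length at most $2\Delta_k$. They accept it if $f$ drops by $10^{-5}\Delta_k^2$, and they then double the radius. Their lim-type theorem does not cover this rule.

Place the rule in Algorithm 2.1, with $\gamma_{inc}\ge2$. (The code used in [8] simplifies the TR step, and we make no claim about that code.) The rule has $p=2$, $q=1$, and $a=0$. By Corollary 3.1(b), $\nabla f(x_k)\to0$ under Assumptions 3.1–3.3. If in addition $F$ is analytic and $L(x_0)$ is compact, the iterates converge by Corollary 4.1. By Corollary 3.1(a), the same acceptance rule without the expansion would not guarantee $\nabla f(x_k)\to0$ for general objectives and search points.

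Both conclusions can also be obtained with neither the step bound nor the expansion. It suffices to accept $x$ when

$$f(x)\le f(x_k)-cD_k\max\{D_k,\|x-x_k\|\},$$

where $c>0$. This implies (14) with $\rho_0(t)=ct^2$, so Theorem 3.2 applies. It also implies (1) with $\rho(t,d)=ct\max\{t,d\}$. That function satisfies (2) and (15), and $\Lambda_C(t)\le Ct^{1/\theta-1}/c$. Hence Theorem 4.1(i) applies for every $\theta\in[1/2,1)$.

## 6 Concluding remarks

The two criteria describe different mechanisms. Condition (G) asks that the length of the search steps be paid for, either by decrease in $f$ or by growth of the radius. Condition (I) asks that the decrease still available at small radii buy only a finite distance, and here growth of the radius does not help.

Necessity is meant in the worst case, over objectives and over the choices that Algorithm 2.1 leaves open. Both counterexamples need two variables and use the freedom to keep the radius after a successful TR step. The second also uses models that are fully linear but inexact. We have not determined the exact criteria for $n=1$, or for variants that force an expansion after every successful TR step. The sufficient conditions remain valid in both cases.
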